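# Estimating the Gross Exposure of Large Portfolios without Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the gross exposure of the minimum variance portfolio can be estimated without sparsity when the number of assets, $p$, is proportional to the sample size, $n$. The weights cannot be estimated consistently in this setting. We show that their gross exposure, and their whole cross-sectional distribution, can be, for every limit $\gamma$ of $p/n$. Returns are Gaussian, the covariance matrix may contain factors of any strength, and exposure may grow. We also find the minimax rate. It is $(\log p)^{-1/2}$ for $\gamma<1$ and $(\log p)^{-h/2+o(1)}$ for $\gamma>1$, with an explicit $h<1$. If factors are unrestricted and the other eigenvalues lie in $[1,\kappa]$, then

$$h=\frac4\pi\arctan\sqrt{\frac{\sqrt\gamma}{1+\kappa(\gamma-1)}}.$$

Finally, with bounded eigenvalues and $p\ge n$, consistent estimation is possible if and only if $p=n(\log n)^{o(1)}$.

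**Keywords:** gross exposure, precision matrix, deconvolution, minimax rate, weak factors

**JEL Classification:** C13, C14, C55, G11

## 1 Introduction

Gross exposure, the sum of the absolute weights, measures how much short selling an optimal portfolio requires. Estimated portfolios often hold extreme positions. A long-standing question is whether these belong to the population portfolio or come from sampling error (Green and Hollifield, 1992; Jagannathan and Ma, 2003). Caner et al. (2017) estimate exposure by nodewise regression when the inverse covariance matrix has at most $s$ nonzero entries per row. They prove $\ell_1$ consistency of the weights if $s^{3/2}\sqrt{\log p/n}\to0$. Without sparsity, this needs $p$ to be smaller than $n^{1/3}$.

We show that exposure can be estimated even when the weights cannot. Our estimator combines shrinkage portfolios with signed coefficients, so that each estimated weight is nearly unbiased and nearly normal. It then removes the noise from the cross-section of weights by deconvolution. A lower bound shows that the exponent in its rate is the best possible.

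The covariance matrix is deterministic, with arbitrary eigenvectors and up to $\sqrt p$ factors, weak or pervasive. We do not estimate the factors or their number. We do assume Gaussian returns and known bounds on the remaining eigenvalues.

Earlier portfolio work controls exposure through constraints (Fan et al., 2012), or estimates weights under a factor model with sparse residual covariance (Fan et al., 2015). Results without sparsity mostly concern linear and quadratic quantities. El Karoui (2010) corrects the efficient frontier for $p<n$. Kong and Valiant (2018) and Hong et al. (2026) estimate quadratic forms in the inverse covariance matrix for $p>n$. Lu (2026) studies optimal estimation of a linear functional in regression.

Exposure is a nonsmooth functional. For a directly observed Gaussian mean, the $\ell_1$ norm is treated by Lepski et al. (1999) and Cai and Low (2011). The closest paper to ours is Yan et al. (2026), who take up the open problem of estimating averages of functions of regression coefficients when $p\asymp n$. Their guarantees average over a uniformly random eigenbasis of the covariance matrix. Fan et al. (2026) instead take the coefficients to be random. Our guarantees hold uniformly over fixed covariance matrices and fixed weights.

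Several of our tools are known. Normal approximations for ridge estimators appear in Han and Xu (2023). The deconvolution kernel is that of Stefanski and Carroll (1990), and the approximation step uses the Carleman formula of Goluzin and Krylov (1933). The lower bound uses moment matching as in Lepski et al. (1999), hidden spectral components in the spirit of Kong and Valiant (2018) and Lu (2026), and overlaps of posterior draws as in El Alaoui et al. (2020).

Section 2 defines the estimator. Section 3 gives the minimax rate, Section 4 lets $p/n$ diverge, and Section 5 concludes. Upper bounds are proved in Appendix A and lower bounds in Appendix B. We write $\|\cdot\|$ for the Euclidean or operator norm, $x_-=\max(-x,0)$, and $c,C$ for positive constants that do not depend on $n$, $p$ or $\Sigma$. For possibly signed measures of total mass one, $d_1(P,Q)$ is the supremum of $|\int f\,d(P-Q)|$ over 1-Lipschitz $f$.

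## 2 A Relaxed Inverse from Shrinkage Estimators

### 2.1 Method

Let $r_1,\dots,r_n$ be return vectors with covariance matrix $\Sigma$. Put $\Theta=\Sigma^{-1}$ and $\hat\Sigma=n^{-1}\sum_i r_ir_i'$. For a known vector $a\ne0$, the minimizer of $w'\Sigma w$ subject to $a'w=1$ is

$$w=\Theta a/A,\qquad A=a'\Theta a.$$

The global minimum variance portfolio has $a=1_p$. Our targets are

$$P_w=\frac1p\sum_{j=1}^p\delta_{pw_j},\qquad G=\|w\|_1=\int|x|\,dP_w(x).$$

The method uses two eigenvalue bounds $\kappa\le\bar\kappa\le\infty$, given in Assumption 2 below. Set

$$\gamma_n=p/n,\qquad k=\lceil(\log\log p)^2\rceil,\qquad \Lambda=4\kappa(1+\gamma_n),\qquad \tau=\sqrt{\log p}/10.$$

For $1\le l,m\le k$, let $\lambda_l=\Lambda(1+l/k)$ and

$$R_l=(\hat\Sigma+\lambda_lI)^{-1},\qquad M_{lm}=R_l\hat\Sigma R_m,$$

$$\hat\alpha_l=1-\tfrac1n\operatorname{tr}(I-\lambda_lR_l),\qquad \hat\alpha_{lm}=1-\tfrac1n\operatorname{tr}(I-\lambda_l\lambda_mR_lR_m).$$

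The relaxed inverse is $\hat\Theta_\beta=\sum_l\beta_lR_l$. The coefficients range over the grid

$$\mathcal B=\{\beta\in H^{-1}\mathbb Z^k:\|\beta\|_\infty\le H\},\qquad H=\lceil e^{k^2}\rceil,$$

which has $p^{o(1)}$ points. We estimate the relative bias of $\hat\Theta_\beta a$ and the variance of its $j$th entry by

$$\hat b(\beta)=\sup_{1\le t\le\bar\kappa}\Big|1-\sum_l\frac{\beta_lt}{\hat\alpha_lt+\lambda_l}\Big|,\qquad 
\hat s_j^2(\beta)=\max\Big\{0,\ \frac1n\sum_{l,m}\frac{\beta_l\beta_m(M_{lm})_{jj}\,a'M_{lm}a}{\hat\alpha_{lm}}\Big\}.$$

Fix an even Schwartz probability density $K$ whose Fourier transform $\hat K$ vanishes outside $[-1,1]$. Let $K_p$ have Fourier transform $\hat K(\omega)e^{\tau^2\omega^2/2}$. The algorithm has four steps.

1. Let $\beta^0$ minimize $\hat b$ over $\mathcal B$, and set $\hat A=a'\hat\Theta_{\beta^0}a$. Replace $\hat A$ by one if it is not positive.
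2. Let $\hat\beta$ minimize $\hat\Delta(\beta)=\hat b(\beta)+\tau^{-1}\big(\sum_j\hat s_j^2(\beta)/\hat A\big)^{1/2}$ over $\mathcal B$.
3. Define the signed measure $\hat P$ by
$$\int f\,d\hat P=\frac1p\sum_j\int f\Big(\frac p{\hat A}\big[(\hat\Theta_{\hat\beta}a)_j+\hat s_j(\hat\beta)x/\tau\big]\Big)K_p(x)\,dx.$$
4. Report $\hat G=\int|x|\,d\hat P(x)$.

### 2.2 Asymptotics

**Assumption 1.** The returns are independent $N(0,\Sigma)$ vectors.

**Assumption 2.** For fixed $1<\kappa<\infty$ and $\kappa\le\bar\kappa\le\infty$, all eigenvalues of $\Sigma$ lie in $[1,\bar\kappa]$, and at most $\sqrt p$ of them exceed $\kappa$. This class is denoted by $\mathcal F$.

**Assumption 3.** $n\to\infty$ and $\gamma_n\to\gamma\in(0,\infty)$.

An unknown mean can be removed at the cost of one observation. The lower eigenvalue bound of one is a choice of units. With $\bar\kappa=\infty$, Assumption 2 covers every factor model with at most $\sqrt p$ factors and residual eigenvalues in $[1,\kappa]$, however dense the residual covariance is.

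We measure errors on the scale $\bar G=\sqrt{p/A}$. It bounds the exposure, since

$$G\le\sqrt p\,\|w\|\le\sqrt{p\,w'\Sigma w}=\bar G.\tag{2.1}$$

Let $\alpha_l=E\hat\alpha_l$, and define

$$q_\beta(t)=\sum_l\frac{\beta_l}{\alpha_lt+\lambda_l},\qquad b(\beta)=\sup_{1\le t\le\bar\kappa}|1-tq_\beta(t)|,$$

$$y=\bar G\,\hat\Theta_\beta a,\qquad \bar y=\bar G\,q_\beta(\Sigma)a.$$

The next lemma says that the entries of $y$ are nearly normal, with variances that the data reveal.

**Lemma 2.1.** *Let Assumptions 1 and 2 hold, with $n\to\infty$ and $c\le\gamma_n\le\log p$. There are nonrandom $\sigma_j(\beta)\ge0$ such that, uniformly over $\Sigma\in\mathcal F$ and $a$:*

*(i) For all $\beta\in\mathcal B$, $\ p^{-1}\sum_jd_1\big(\mathrm{law}(y_j),N(\bar y_j,\sigma_j^2)\big)\le p^{-1/8+o(1)}$.*

*(ii) With probability tending to one, for all $\beta\in\mathcal B$,*

$$\frac1p\sum_j(\bar G\hat s_j-\sigma_j)^2\le p^{-1/5},\qquad|\hat b-b|\le p^{-1/5},\qquad\Big|\frac{a'\hat\Theta_\beta a}A-1\Big|\le b+p^{-1/5}.$$

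## 3 Gross Exposure in Large Portfolios

### 3.1 The Exponent

For $\gamma\le1$, set $h=1$. For $\gamma>1$, the circle $|z-\kappa|=\kappa\sqrt\gamma$ surrounds the origin. Let $h$ be the probability that planar Brownian motion from the origin reaches this circle before the segment $[1,\bar\kappa]$. This is a harmonic measure, and $0<h<1$.

To compute $h$, take a Möbius map onto the unit disc that sends the part of the segment inside the circle to $[-\upsilon,0]$, with $1$ going to $0$. The origin goes to $\rho=\sqrt\gamma/\{1+\kappa(\gamma-1)\}$. The differential $dz/\sqrt{z(z+\upsilon)(1+\upsilon z)}$ is imaginary along $[-\upsilon,0]$ and along the unit circle. Hence $h$ is its integral over $[0,\rho]$ divided by its integral over $[0,1]$.

Without factors, $\bar\kappa=\kappa$ and $\upsilon=(\kappa-1)/(\kappa\sqrt\gamma)$. If $\bar\kappa\ge\kappa(1+\sqrt\gamma)$, then $\upsilon=1$ and

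$$h=\frac4\pi\arctan\sqrt\rho.\tag{3.1}$$

### 3.2 Estimating Gross Exposure

**Theorem 3.1.** *Let Assumptions 1–3 hold and fix $\epsilon>0$. Put $\delta_n=C(\log p)^{-1/2}$ with $C$ large enough if $\gamma<1$, and $\delta_n=(\log p)^{-h/2+\epsilon}$ if $\gamma\ge1$. Then*

$$\sup_{\Sigma\in\mathcal F,\ a\ne0}\Pr\big(d_1(\hat P,P_w)>\delta_n\bar G\big)\to0.$$

*In particular, $|\hat G-G|\le\delta_n\bar G$ with probability tending to one.*

**Remarks:**

1. Let $a=1_p$. If the minimum variance is $O(1/p)$, then $\bar G=O(1)$ and $\hat G-G=o_p(1)$. This always holds when $\bar\kappa<\infty$. By (2.1), exposure can grow only if the largest eigenvalue diverges.

2. Growing exposure is estimated consistently in ratio whenever $G\asymp\bar G$. An example is one factor with loadings $1\pm d$ in equal numbers and identity residual covariance. For $p^{-1/2}\le d\le1$, both $G$ and $\bar G$ have order $1/d$.

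3. The bound holds for all Lipschitz characteristics at once. These include the total short position, the distance from equal weighting, and the wealth held above any position limit.

4. The theorem also covers Gaussian regression. Take $r_i$ to be the response followed by the regressors, and $a$ the first coordinate vector. Then $w=(1,-\theta')'$, where $\theta$ holds the coefficients. If the joint covariance has eigenvalues in a known compact subset of $(0,\infty)$, the empirical distribution of the $\sqrt p\,\theta_j$ is estimated consistently for every $\gamma$. No random eigenbasis is needed. Yan et al. (2026) also bound each $\sqrt p\,|\theta_j|$, so their rates refer to a different class.

### 3.3 Optimality of the Rate

**Theorem 3.2.** *Let Assumptions 1–3 hold, let $a=1_p$, and fix $\epsilon>0$. Put $\delta_n=c(\log p)^{-1/2}$ with $c$ small enough if $\gamma\le1$, and $\delta_n=(\log p)^{-h/2-\epsilon}$ if $\gamma>1$. Then*

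$$\liminf_{n\to\infty}\ \inf_{\tilde G}\ \sup_{\Sigma\in\mathcal F}\Pr\big(|\tilde G-G|\ge\delta_n\bar G\big)\ge\frac14,$$

*where the infimum is over all estimators.*

**Remarks:**

1. The two theorems determine the rate up to constants for $\gamma<1$, and its exponent for $\gamma\ge1$. To this precision, the single number $G$ is as hard to estimate as the whole distribution $P_w$.

2. The exponent starts to fall exactly at $p=n$. For $\gamma=\kappa=2$, formula (3.1) gives $h\approx0.77$. For $\gamma=\kappa=4$, it gives $h\approx0.48$.

3. Raising $\bar\kappa$ beyond $\kappa(1+\sqrt\gamma)$ leaves $h$ unchanged. This is the level at which a factor separates from the sample spectrum (Baik et al., 2005). Thus weak factors lower the exponent, while pervasive factors do not lower it further.

4. The weights themselves cannot be estimated consistently in $\ell_1$. In model (B.1) below, take $\Theta_0=I$ and $v=\delta\iota$ with $\delta$ a small constant. A fixed fraction of the scaled weights is then seen only through noise of constant variance.

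## 4 Many More Assets than Observations

We now drop Assumption 3 and ask how large $p$ can be before structure such as sparsity becomes necessary.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold with $\bar\kappa<\infty$. Let $a=1_p$ and $p\ge n\to\infty$. An estimator of $G$ that is consistent uniformly over $\mathcal F$ exists if and only if*

$$\log(p/n)=o(\log\log p).$$

The condition is equivalent to $p=n(\log n)^{o(1)}$. For example, exposure is estimable when $p=n\log\log n$, but not when $p=n(\log n)^{0.01}$.

## 5 Conclusion

When $p$ is proportional to $n$, neither sparsity nor consistent weights are needed to estimate gross exposure. The price is a logarithmic rate, whose exponent we have determined. Our constants and tuning grid were chosen for the proofs, and we make no claim about finite-sample performance. Non-Gaussian returns and the $(\log p)^{o(1)}$ factor for $\gamma\ge1$ remain open.

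## Appendix A

Throughout this appendix, $c\le\gamma_n\le\log p$ and $p$ is large. We write $Y\prec\zeta$, or $Y=O_\prec(\zeta)$, if every fixed $L^s$ norm of $Y$ is at most $\zeta p^{o(1)}$, uniformly in $\Sigma$ and all other parameters. In particular, $\Lambda$, $\|\beta\|_1$ and $|\mathcal B|$ are $O_\prec(1)$. We use the Gaussian Poincaré inequality $\|F-EF\|_{L^s}\le C_s\|\nabla F\|_{L^s}$.

Let $Z$ have rows $z_i'=r_i'\Theta^{1/2}$, and define

$$T=Z'Z/n,\qquad W_l=(T+\lambda_l\Theta)^{-1},\qquad\nu_l=\lambda_l/\alpha_l,$$

$$V_l=(I+\nu_l\Theta)^{-1},\qquad d_{lm}=\big(1-\tfrac1n\operatorname{tr}V_lV_m\big)^{-1}.$$

Then $R_l=\Theta^{1/2}W_l\Theta^{1/2}$ and $\hat\alpha_l=1-n^{-1}\operatorname{tr}TW_l\in(0,1]$. Since $\nu_l\ge\Lambda$, we have $n^{-1}\operatorname{tr}V_l\le1/4+\sqrt p/n$. Hence $1\le d_{lm}\le3/2$.

**Lemma A.1.** *Let $\lambda_l,\lambda_m$ be any points of $[\Lambda,2\Lambda]$, and let $u,v$ be nonrandom with norm at most one. Then $\|W_l\|\prec1$, $\alpha_l\ge2/3$, and*

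$$\hat\alpha_l-\alpha_l\prec p^{-1},\qquad u'(\alpha_lW_l-V_l)v\prec p^{-1/2},\tag{A.1}$$

$$\nu_l-\nu_m=d_{lm}(\lambda_l-\lambda_m)+O_\prec(p^{-1}),\tag{A.2}$$

$$u'(W_lTW_m-d_{lm}V_lV_m)v\prec p^{-1/4},\qquad\hat\alpha_{lm}-d_{lm}\alpha_l\alpha_m\prec p^{-1/4}.\tag{A.3}$$

**Proof of Lemma A.1.** We omit the index when only one is involved. Let $\Pi$ project on the top $\lfloor\sqrt p\rfloor$ eigenvectors of $\Sigma$, and let $s_0$ be the least singular value of $Z/\sqrt n$ on its range. Standard Gaussian matrix bounds give $1/s_0\prec1$ and $\|T\|\prec1$.

If $x'W^{-1}x=1$, then $\|Zx\|\le\sqrt n$ and $\|(I-\Pi)x\|^2\le\kappa/\lambda\le1$. Therefore $\|\Pi x\|\le(1+\|T\|^{1/2})/s_0$, and $\sup_\lambda\|W\|\prec1$.

The gradients of $u'Wv$ and $\hat\alpha$ with respect to $Z$ are $-n^{-1}ZW(uv'+vu')W$ and $-2\lambda n^{-2}ZW\Theta W$. The Poincaré inequality gives $u'(W-EW)v\prec p^{-1/2}$ and $\hat\alpha-\alpha\prec p^{-1}$.

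Let $\partial_i$ differentiate in $z_i$ along $u$, so that $\partial_iW=-n^{-1}W(uz_i'+z_iu')W$. For bounded smooth $\phi(Z)$, Gaussian integration by parts gives

$$E[u'(T-\alpha I)Wv\,\phi]=E\Big[\Big\{(\hat\alpha-\alpha)u'Wv-\frac{u'WTWv}n\Big\}\phi\Big]+\frac1n\sum_iE[z_i'Wv\,\partial_i\phi].\tag{A.4}$$

The term in braces is $O_\prec(p^{-1})$. Also, $(T+\lambda\Theta)W=I$ implies

$$\alpha W-V=-V(T-\alpha I)W.\tag{A.5}$$

Taking $\phi=1$ shows that $\|E(T-\alpha I)W\|$ and $\|\alpha EW-V\|$ are $O_\prec(p^{-1})$. This proves (A.1). Taking traces gives

$$\alpha=1-n^{-1}\operatorname{tr}V+O_\prec(p^{-1})\ge2/3.$$

Multiply this equality by $\nu$ and use $\nu_lV_l-\nu_mV_m=(\nu_l-\nu_m)V_lV_m$. This yields (A.2).

Finally,

$$W_lTW_m=\frac{\lambda_lW_l-\lambda_mW_m}{\lambda_l-\lambda_m},\qquad\hat\alpha_{lm}=\frac{\lambda_l\hat\alpha_m-\lambda_m\hat\alpha_l}{\lambda_l-\lambda_m}.$$

With (A.1) and (A.2), these identities prove (A.3) when $|\lambda_l-\lambda_m|\ge p^{-1/4}$. Every term in (A.3) is Lipschitz in $\lambda_m$ with constant $O_\prec(1)$. The other case follows by moving $\lambda_m$ by at most $2p^{-1/4}$. **Q.E.D.**

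**Proof of Lemma 2.1.** Put $g=\Theta^{1/2}a/\sqrt A$, and let $f_j$ be the $j$th column of $\Theta^{1/2}$. Then $\|g\|=1$, $\sum_jf_jf_j'\preceq I$, and

$$y_j=\sqrt p\sum_l\beta_lf_j'W_lg,\qquad\bar y_j=\sqrt p\sum_l\frac{\beta_l}{\alpha_l}f_j'V_lg.$$

Define

$$\sigma_j^2=\gamma_n\sum_{l,m}\frac{\beta_l\beta_m}{\alpha_l\alpha_m}\,d_{lm}\,(f_j'V_lV_mf_j)(g'V_lV_mg).\tag{A.6}$$

This is nonnegative by the Schur product theorem, after expanding $d_{lm}$ as a geometric series.

Apply (A.5), and then (A.4) with $u=V_lf_j$, $v=g$ and the function $\phi(y_j)$. We obtain

$$E[(y_j-\bar y_j)\phi(y_j)]=E[S_j\phi'(y_j)]+O_\prec(p^{-1/2})\|\phi\|_\infty,$$

where

$$S_j=\gamma_n\sum_{l,m}\frac{\beta_l\beta_m}{\alpha_l}\Big\{(f_j'W_mV_lf_j)(g'W_lTW_mg)+(f_j'W_mTW_lg)(f_j'V_lW_mg)\Big\}.$$

By Lemma A.1, the first product contributes $\sigma_j^2+O_\prec(p^{-1/4})$. By Cauchy–Schwarz, the absolute values of the second product sum over $j$ to $O_\prec(1)$. Thus

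$$\big|E[(y_j-\bar y_j)\phi(y_j)-\sigma_j^2\phi'(y_j)]\big|\le\epsilon_j(\|\phi\|_\infty+\|\phi'\|_\infty),$$

with positive numbers $\epsilon_j$ satisfying $p^{-1}\sum_j\epsilon_j\prec p^{-1/4}$.

For a 1-Lipschitz test function, the solution of Stein's equation has $\|\phi\|_\infty\le2$ and $\|\phi'\|_\infty\le1/\sigma_j$ (Chen et al., 2011, Lemma 2.4). So the $j$th distance in (i) is at most $2\epsilon_j+\sqrt{\epsilon_j}$ if $\sigma_j^2\ge\epsilon_j$.

If $\sigma_j^2<\epsilon_j$, take $\phi(\bar y_j+x)=x/\sqrt{x^2+\epsilon_j}$. This gives $E|y_j-\bar y_j|\le\epsilon_j+3\sqrt{\epsilon_j}$, so the distance is at most $\epsilon_j+4\sqrt{\epsilon_j}$. Averaging over $j$ proves (i).

For (ii), all $\hat\alpha_l$ and $\hat\alpha_{lm}$ exceed $1/3$ with probability tending to one. Note that $M_{lm}=\Theta^{1/2}W_lTW_m\Theta^{1/2}$. On that event, Lemma A.1 gives

$$\bar G^2\hat s_j^2-\sigma_j^2\prec p^{-1/4},\qquad\hat b-b\prec p^{-1},\qquad a'\hat\Theta_\beta a/A-g'\Sigma q_\beta(\Sigma)g\prec p^{-1/2}.$$

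Now use $(x-z)^2\le|x^2-z^2|$ for $x,z\ge0$, Markov's inequality, and a union bound over $\mathcal B$. **Q.E.D.**

Write $\bar\sigma^2=p^{-1}\sum_j\sigma_j^2$, $\Delta(\beta)=b(\beta)+\bar\sigma(\beta)/\tau$ and $\Delta_*=\min_{\mathcal B}\Delta$. The next lemma reduces the upper bounds to a deterministic problem.

**Lemma A.2.** *If $\Delta_*\to0$ uniformly, then $d_1(\hat P,P_w)\le C(\Delta_*+p^{-1/20})\bar G$ with probability tending to one, uniformly.*

**Proof of Lemma A.2.** Integrating by parts in the Fourier inversion formula gives

$$L_p:=\int(1+x^2)|K_p(x)|\,dx\le p^{1/200+o(1)}.$$

Fix $\beta$. For 1-Lipschitz $f$, let $F_j(z)=\int f(z+\sigma_jx/\tau)K_p(x)\,dx$. This is $L_p$-Lipschitz in $z$ and in $\sigma_j$. Since $K_p*N(0,\tau^2)=K$, its mean under $N(\bar y_j,\sigma_j^2)$ is

$$\int f(\bar y_j+\sigma_jx/\tau)K(x)\,dx=f(\bar y_j)+O(\sigma_j/\tau).$$

Put $y^*=pw/\bar G=\bar G\Theta a$. By (2.1), $\|y^*\|\le\sqrt p$, so $\|\bar y-y^*\|\le b(\beta)\sqrt p$. Lemma 2.1(i) now gives

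$$\Big|\frac1p\sum_j\{EF_j(y_j)-f(y_j^*)\}\Big|\le C\Delta(\beta)+L_pp^{-1/8+o(1)}.$$

Next consider the fluctuation of $p^{-1}\sum_jF_j(y_j)$. Its gradient is that of $\sum_l\beta_lu'W_lg$ with $u$ frozen at $p^{-1/2}\sum_jF_j'(y_j)f_j$. Since $\|u\|\le L_p$, the fluctuation is $O_\prec(L_pp^{-1/2})$.

To make this uniform in $f$, interpolate $f$ linearly with mesh at most $p^{-1/10}$ on $[-p^{1/10},p^{1/10}]$, and extend by constants. Up to a constant, the interpolant combines $O(p^{1/5})$ fixed 1-Lipschitz ramps with coefficients in $[-1,1]$. The remainder is at most $p^{-1/10}(1+x^2)$. Since $p^{-1}\|y\|^2+\bar\sigma^2\prec1$, the supremum of the fluctuation over $f$ is $O_\prec(L_pp^{-1/10})$.

By Lemma 2.1(ii), replacing $\sigma_j$ by $\bar G\hat s_j$ costs at most $L_pp^{-1/10}$. Let $\tilde P_\beta$ be the measure in step 3 of the algorithm, with $(\beta,A)$ in place of $(\hat\beta,\hat A)$. A union bound shows that, with probability tending to one,

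$$d_1(\tilde P_\beta,P_w)\le\{C\Delta(\beta)+p^{-1/20}\}\bar G\quad\text{for all }\beta\in\mathcal B.$$

Lemma 2.1(ii) also gives $|\hat A/A-1|\le\Delta_*+3p^{-1/5}$, and then $\Delta(\hat\beta)\le C(\Delta_*+p^{-1/10})$. Finally, $\hat P$ is $\tilde P_{\hat\beta}$ dilated by $A/\hat A$, so

$$d_1(\hat P,P_w)\le(A/\hat A)\,d_1(\tilde P_{\hat\beta},P_w)+|A/\hat A-1|\,G.$$

**Q.E.D.**

The coefficients $\beta$ may be very large. The variance nevertheless depends only on the size of $q_\beta$ on a disc.

**Lemma A.3.** *Let $r<r_1<\Lambda/\kappa$, with $r_*:=\min\{r,1-\kappa(1-r)\}>\sqrt{\gamma_n}$. Suppose that $b(\beta)\le1$ and that $|q_\beta|\le M$ on $D=\{|z-\kappa|\le\kappa r_1\}$, where $M\ge1$. Then*

$$\bar\sigma(\beta)\le3\kappa rM\Big(1+\frac{2(1+r_1)}{r_1-r}\Big)\Big(\frac{\gamma_n}{r_*^2-\gamma_n}\Big)^{1/2}+o(1).$$

**Proof of Lemma A.3.** Let $\mu$ put mass $1/n$ on each eigenvalue of $\Sigma$ that is at most $\kappa$. Let $\mu_g$ be the spectral measure of $\Sigma$ in the direction $g$.

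Average (A.6) over $j$. Removing the eigenvalues above $\kappa$ from the two traces that appear changes the result by $O_\prec(p^{-1/2})$. Expanding $d_{lm}$ then gives

$$\bar\sigma^2=o(1)+\sum_{s\ge1}\iint\frac1{x_1}\Big(\sum_l\frac{\beta_l}{\alpha_l}\frac t{t+\nu_l}\prod_{i=1}^s\frac{x_i}{x_i+\nu_l}\Big)^2d\mu^{\otimes s}(x)\,d\mu_g(t).$$

Define

$$Q_t(z)=t\,\frac{q_\beta(z)-q_\beta(t)}{t-z}=\sum_l\frac{\beta_l}{\alpha_l}\frac t{(t+\nu_l)(z+\nu_l)}.$$

Computing residues outside the contour shows that the sum in parentheses equals, up to sign,

$$\frac1{2\pi\mathrm i}\oint_{|z-\kappa|=\kappa r}Q_t(z)\prod_{i=1}^s\frac{x_i}{z-x_i}\,dz.$$

On this contour, $|z-x_i|\ge\kappa(r-1)+x_i\ge r_*x_i$.

One of the two circles of radii $\kappa r$ and $\kappa r_1$ is at distance at least $\kappa(r_1-r)/2$ from $t$. On that circle, $|Q_t|\le3M\{1+2(1+r_1)/(r_1-r)\}$. By the maximum principle, the same bound holds on the contour. Since $\mu$ has mass at most $\gamma_n$, summing $(\gamma_n/r_*^2)^s$ finishes the proof. **Q.E.D.**

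**Proof of Theorem 3.1.** By Lemma A.2, it is enough to bound $\Delta_*$. We first treat $\gamma\ge1$.

*Step 1: an approximation with complex poles.* For small $\varepsilon>0$, take $r=\sqrt\gamma+\varepsilon$, $r_1=\sqrt\gamma+2\varepsilon$ and $\mathcal K=D\cup[1,\infty)$.

From the circle $|z-\kappa|=\kappa(\sqrt\gamma+3\varepsilon)$, remove the arc $|\arg(z-\kappa)|<\varepsilon$. Thicken the rest to a closed Jordan region $\Gamma$ disjoint from $\mathcal K$. Thicken $[1,\bar\kappa]$ to a closed Jordan region $\mathcal E$ of the Riemann sphere, disjoint from $\Gamma\cup\{0\}$. Both regions have analytic boundaries, and their thickness tends to zero with $\varepsilon$.

The complement $\Omega$ of $\Gamma\cup\mathcal E$ is doubly connected. Let $h_\varepsilon$ be the probability that Brownian motion from $0$ hits $\Gamma$ before $\mathcal E$. Almost every path that reaches the circle of Section 3.1 before $[1,\bar\kappa]$ crosses it away from its rightmost point. Such a path hits $\Gamma$ before $\mathcal E$ for all small $\varepsilon$. Hence $\liminf_{\varepsilon\to0}h_\varepsilon\ge h$.

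Fix $\varepsilon$. Let $\varphi$ map $\Omega$ conformally onto $\{1<|z|<e^\omega\}$, with $\partial\mathcal E$ going to the unit circle. Then $|\varphi(0)|=e^{\omega h_\varepsilon}$. Choose an integer $N$ such that $\eta=e^{-N\omega}\asymp1/\tau$, and put $\psi=(\varphi/\varphi(0))^N$. Thus $|\psi|=\eta^{h_\varepsilon}$ on $\partial\mathcal E$ and $|\psi|=\eta^{h_\varepsilon-1}$ on $\partial\Gamma$.

For $t\in[1,\bar\kappa]$, the residue at zero gives

$$\frac1t=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\frac{\psi(z)}{z(t-z)}\,dz.$$

Let $q(t)$ be the part of this integral over $\partial\Gamma$. Then

$$\sup_{1\le t\le\bar\kappa}|1-tq(t)|\le C\eta^{h_\varepsilon},\qquad\sup_D|q|\le C\eta^{h_\varepsilon-1}.\tag{A.7}$$

*Step 2: moving the poles to $-\nu_l$.* By Lemma A.1, the $\nu_l$ lie in $[\Lambda,3\Lambda]$ and are at least $\Lambda/(2k)$ apart. The set $\mathbb C\setminus\mathcal K$ is simply connected. It therefore contains the closure of a fixed analytic Jordan domain $U$ that contains $\Gamma$ and a neighborhood of $[-3\Lambda,-\Lambda]$ for all large $n$.

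Compose a Riemann map of $U$ with a Blaschke product to get a function $F$ with simple zeros at the $-\nu_l$ and $|F|=1$ on $\partial U$. Then $|F|\le e^{-ck}$ on $\Gamma$, and $|F'(-\nu_l)|\ge(c/k)^k$. For $z\in\partial\Gamma$ and $t\in\mathcal K$,

$$\frac1{t-z}-\sum_l\frac{F(z)}{F'(-\nu_l)(z+\nu_l)}\,\frac1{t+\nu_l}=\frac1{2\pi\mathrm i}\oint_{\partial U}\frac{F(z)\,d\zeta}{F(\zeta)(\zeta-z)(t-\zeta)}=O\Big(\frac{e^{-ck}}{1+|t|}\Big).\tag{A.8}$$

Insert (A.8) into the integral that defines $q$. We get a combination of the functions $1/(t+\nu_l)$ with coefficients at most $C\tau(Ck)^k\le H$ in modulus. It still satisfies (A.7), because $e^{-ck}$ is smaller than every power of $1/\log p$.

Taking real parts of the coefficients preserves (A.7), since $D$ is symmetric about the real axis. Multiply the $l$th coefficient by $\alpha_l$ and round to the grid. This gives $\beta\in\mathcal B$ for which $q_\beta$ satisfies (A.7). Lemma A.3 yields $\Delta_*\le C\eta^{h_\varepsilon}$, and a small enough $\varepsilon$ proves the claim.

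*Step 3: the case $\gamma<1$.* Choose $r<r_1<1$ with $r_*>\sqrt\gamma$. Now $0\notin\mathcal K$. Apply Step 2 with $\{0\}$ in place of $\Gamma$ and with $z=0$, so that $q(t)=1/t$. This gives $b(\beta)\le1/\log p$ and $M=O(1)$. Hence $\Delta_*\le C/\tau$. **Q.E.D.**

**Proof of Theorem 4.1, sufficiency.** Enlarging the class, we may take $\kappa=\bar\kappa$. For a fixed integer $m$, define $q$ by

$$1-tq(t)=\prod_{l\le m}\frac{(1-t/\kappa)\nu_l}{t+\nu_l}.$$

This $q$ is a combination of the $1/(t+\nu_l)$ with coefficients at most $(Ck\gamma_n)^m\le H$. On $[1,\kappa]$, we have $|1-tq(t)|\le(1-1/\kappa)^m$.

Take $r=2\sqrt{\gamma_n}$ and $r_1=3\sqrt{\gamma_n}$. On $\partial D$ we have $2\le|t|\le\nu_l/2$, so $|q|\le(6\sqrt{\gamma_n})^m$ on $D$. After rounding to the grid, Lemma A.3 gives

$$\Delta_*\le(1-1/\kappa)^m+C(6\sqrt{\gamma_n})^{m+1}/\tau+o(1).$$

The second term vanishes when $\gamma_n=(\log p)^{o(1)}$. Since $m$ is arbitrary, $\Delta_*\to0$. Apply Lemma A.2 and $\bar G\le\sqrt{\bar\kappa}$. **Q.E.D.**

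## Appendix B

We construct two priors on $\Sigma$ that give different exposures but almost the same law of returns. Under both, a block of assets loads on a portfolio whose realized returns can barely be inferred from the data.

**Lemma B.1.** *There are constants $c_1,C_1>0$ with the following property. For every integer $L\ge1$, there are symmetric laws $\pi_\pm$ on $[-L,L]$ with equal moments up to order $2L$, fourth moments at most $C_1$, and $\int|x|\,d(\pi_+-\pi_-)\ge c_1$.*

**Proof of Lemma B.1.** Let $J$ be the probability density on $[-\pi/2,\pi/2]$ proportional to $(\sin Lu/\sin u)^6$. Then $J(u)=\sum_{|j|<3L}J_je^{2\mathrm iju}$ with $J_j\ge0$. Also $J(0)\asymp L$ and $J(u)\le CL(1+L|u|)^{-6}$.

Let $\pi_\pm$ be the law of $L\sin u$ under the density $J(u)(1\mp\cos8Lu)$. All frequencies of $J(u)\cos8Lu$ exceed $2L$ in modulus. So these are probability laws, and their moments agree up to order $2L$. The bound on $J$ controls the fourth moments.

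Since $\int_{-\pi/2}^{\pi/2}|\sin u|\cos(2ju)\,du=-2/(4j^2-1)$,

$$\int|x|\,d(\pi_+-\pi_-)=\sum_j\frac{4LJ_j}{4(4L+j)^2-1}\ge\frac{J(0)}{49L}.$$

**Q.E.D.**

**Lemma B.2.** *Let $p_0\to\infty$, $L=\lceil\log p_0\rceil$, $\tau_0=e^{-3}/L$ and $p_1\le p_0/(600C_1)$. Let $\xi\in\mathbb R^n$ be Gaussian with*

$$\|E\xi\|^2\le\tau_0p_0,\qquad\operatorname{Cov}\xi\preceq I,\qquad\operatorname{tr}\operatorname{Cov}\xi\le p_0.$$

*For $j\le p_1$, let $Y_j=\theta_j\xi/\sqrt{p_0}+Z_j$, where $\theta_j\sim\pi_\pm$, $Z_j\sim N(0,I_n)$ and $\xi$ are all independent. The total variation distance between the two laws of $(Y_j)_{j\le p_1}$ tends to zero, uniformly over such $\xi$.*

**Proof of Lemma B.2.** Condition on $\|\xi\|^2\le9p_0$, which changes both laws by $o(1)$. Pass from $\pi_-$ to $\pi_+$ one coordinate at a time. It suffices to show that each step costs $o(1/p_0)$.

At step $j$, reveal $\mathcal H=(Y_i,|\theta_i|)_{i\ne j}$, whose law is the same on both sides. Draw $\xi$ and $\tilde\xi$ independently from the posterior given $\mathcal H$, and put $Q=\xi'\tilde\xi/p_0$.

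Likelihood ratios for Gaussian shifts $x$ and $\tilde x$ have inner product $e^{x'\tilde x}$ in $L^2(N(0,I))$. So the squared $L^2$ distance between the two conditional densities of $Y_j$ is $E[\Psi(Q)\mid\mathcal H]$, where

$$\Psi(Q)=\sum_{l>2L}\frac{Q^l}{l!}\Big(\int x^l\,d(\pi_+-\pi_-)\Big)^2.$$

The step costs at most $(E\Psi(Q))^{1/2}$. If $|Q|\le2\tau_0$, then

$$|\Psi(Q)|\le4\sum_{l>2L}(eL\tau_0)^l\le Cp_0^{-4}.$$

In all cases, $|\Psi(Q)|\le4e^{9L^2}$. It remains to prove $\Pr(|Q|>2\tau_0)\le Ce^{-cp_0/L^8}$.

By Hoeffding's inequality, $\sum_{i\ne j}\theta_i^4\le p_0/300$ except with probability $e^{-cp_0/L^8}$. Fix such magnitudes. The signs remain independent and uniform.

Let $\ell_\xi$ be the likelihood ratio of $(Y_i)_{i\ne j}$ given $\xi$, relative to pure noise. Let $E_0$ denote expectation under pure noise, and let brackets average over two independent prior draws of $\xi$. Put

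$$\Xi=\langle1\{|Q|>2\tau_0\}\ell_\xi\ell_{\tilde\xi}\rangle\le\langle\ell_\xi\rangle^2.$$

Then

$$\Pr(|Q|>2\tau_0)=E_0\big[\Xi/\langle\ell_\xi\rangle\big]\le(E_0\Xi)^{1/2},\qquad E_0\ell_\xi\ell_{\tilde\xi}=\prod_{i\ne j}\cosh(Q\theta_i^2)\le e^{p_0Q^2/600}.$$

Write $\bar\xi$ for the mean of $\xi$ before conditioning. We have

$$p_0Q=\|\bar\xi\|^2+\bar\xi'(\tilde\xi-\bar\xi)+\tilde\xi'(\xi-\bar\xi).$$

Gaussian tail bounds for the last two terms give $\langle1\{|Q|>t\}\rangle\le Ce^{-p_0t^2/288}$ for $t\ge2\tau_0$. Hence $E_0\Xi\le Ce^{-cp_0\tau_0^2}$, as required. **Q.E.D.**

From now on, $p_1=\lfloor\varepsilon p\rfloor$, $p_0=p-p_1$ and $\iota=1_{p_0}/\sqrt{p_0}$.

**Lemma B.3.** *Fix $\kappa_0\in(1,\kappa)$ and a compact interval $\mathcal I\subset(1,\bar\kappa)$ containing $\kappa_0$. For each small $\varepsilon>0$, there is $c_2>0$ for which the following holds.*

*Let $0<\delta\le\vartheta\le1/6$ satisfy $e^{-c_2/\vartheta^2}\le c_2\delta$. Consider a prior on a $p_0\times p_0$ precision matrix $\Theta_0$ and a vector $v$, invariant under rotations that fix $\iota$. Suppose that:*

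*(i) Always, $\operatorname{rank}(\Theta_0-I)\le\log p$ and the eigenvalues of $\kappa_0\Theta_0^{-1}$ lie in $\mathcal I$.*

*(ii) Always, $\|\Theta_0\iota-\iota\|\le\vartheta$, $\|v\|\le\vartheta$ and $\iota'v=\delta$. The number $\iota'\Theta_0\iota$ is nonrandom.*

*(iii) Let $X$ have $n$ independent $N(0,\Theta_0^{-1})$ rows. With probability tending to one, the posterior of $Xv$ given $X$ is within $o(1)$ in total variation of a law allowed in Lemma B.2.*

*Then $\liminf\inf_{\tilde G}\sup_{\mathcal F}\Pr(|\tilde G-G|\ge c_2\delta\bar G)\ge1/4$.*

**Proof of Lemma B.3.** Draw $\theta\sim\pi_\pm^{\otimes p_1}$ independently of $(\Theta_0,v)$. Up to the common factor $\sqrt{\kappa_0}$, which does not affect the weights, let the two blocks of returns be

$$r^{(0)}\sim N(0,\Theta_0^{-1}),\qquad r^{(1)}=Br^{(0)}+z,\qquad B=\frac{1_{p_1}\iota'-\theta v'}{\sqrt{p_0}},\tag{B.1}$$

with $z$ an independent standard normal vector.

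With probability tending to one, $\|\theta\|^2\le C\varepsilon p\le p_0$, and so $\|B\|\le C\sqrt\varepsilon$. Also, $\Sigma-\kappa_0I$ has rank at most $\log p+4$. For small $\varepsilon$, it follows that $\Sigma\in\mathcal F$ and $\bar G\le C$.

The data $X$ from the first block have the same law under both priors. After subtracting a known term and changing sign, the second block gives the $Y_j$ of Lemma B.2 with $\xi=Xv$. By (iii), the two laws of the full sample are within $o(1)$ in total variation.

Block inversion shows that $\Theta1_p$ is proportional to $(x',\delta\theta')'$, where

$$x=\sqrt{p_0}\Big(\Theta_0\iota-\frac{\delta\,1_{p_1}'\theta}{p_0}\,\iota+\frac{\delta\|\theta\|^2}{p_0}\,v\Big).$$

The entries of $(x',\delta\theta')'$ sum to $p_0\iota'\Theta_0\iota+\delta^2\|\theta\|^2$. Therefore

$$G=1+2\,\frac{\delta\sum_j(\theta_j)_-+\sum_j(x_j)_-}{p_0\iota'\Theta_0\iota+\delta^2\|\theta\|^2}.$$

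When $\|\theta\|^2\le p_0$, we have $\|x/\sqrt{p_0}-\iota\|\le3\vartheta$. So the average entry of $x$ is at least $1/2$. The part of $x$ orthogonal to $\iota$ has a uniform direction and norm at most $3\vartheta\sqrt{p_0}$. The tail bound on the sphere gives $E[(x_j)_-\mid\theta]\le Ce^{-c/\vartheta^2}$. If $c_2$ is small, then $\sum_j(x_j)_-\le c_1\delta p_1/20$ with probability at least $0.9-o(1)$.

The denominator is $D_n(1+o_p(1))$, where $D_n\asymp p$ is the same under both priors. By Chebyshev's inequality, with probability at least $0.9-o(1)$,

$$\Big|G-1-\frac{\delta p_1}{D_n}\int|u|\,d\pi_\pm(u)\Big|\le\frac{c_1\delta p_1}{4D_n}.$$

The two centers are at least $c_1\delta p_1/D_n$ apart. An estimator with error below $c_1\delta p_1/(4D_n)$ would therefore identify the prior. No test does so with average success probability above $1/2+o(1)$, which proves the claim. **Q.E.D.**

**Proof of Theorem 3.2.** For $\gamma\le1$, use Lemma B.3 with $\Theta_0=I$, $v=\delta\iota$ and $\delta=\vartheta=c/\sqrt{\log p}$. Here $Xv$ is observed, and $\|Xv\|^2\le2\delta^2n\le\tau_0p_0$ with probability tending to one.

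Now let $\gamma>1$. Choose $\kappa_0$ slightly below $\kappa$. Choose a compact interval $E_0\ni1$ that nearly fills

$$\big(1/\kappa_0,\ \min\{\bar\kappa/\kappa_0,\,1+\sqrt\gamma\}\big),$$

and a compact neighborhood $E_1$ of $E_0$ in the same open interval. Put $\mathcal I=\kappa_0E_1$. Take $\varepsilon$ so small that Lemma B.3 applies, $\varrho=\lim n/p_0<1$, and $\max E_1<1+\varrho^{-1/2}$.

*Step 1: a rational function that is small on the sample spectrum.* Let $\lambda_\pm=(1\pm\sqrt\varrho)^2$ and

$$s(t)=\frac{1-t}{t(1-\varrho+\varrho t)},\qquad\text{so that}\qquad-\frac1{s(t)}=1+\varrho+\varrho(t-1)+\frac1{t-1}.$$

The last expression is a Joukowski map. Thus $s$ maps the disc $|t-1|<\varrho^{-1/2}$ conformally onto the complement of $I_0=[-1/\lambda_-,-1/\lambda_+]$ in the sphere, and $s(0)=\infty$.

Put $I_1=s(E_0)$. Let $\Gamma$ be a thin closed Jordan neighborhood of $I_0$ with analytic boundary. Let $h_1<1$ be the harmonic measure of $\partial\Gamma$ at $\infty$ in the complement of $\Gamma\cup I_1$.

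Almost every Brownian path that hits $[1,\bar\kappa]$ before the circle of Section 3.1 does so at an interior point of the segment. By conformal invariance, the choices above can therefore be made so that $h_1\le h+\epsilon$.

As in Appendix A, a power of the conformal map onto an annulus gives a function $\psi$ with

$$|\psi|=1\text{ on }I_1,\qquad|\psi|=\eta\asymp(\log p)^{-1/2}\text{ on }\partial\Gamma,\qquad|\psi(\infty)|=\eta^{h_1}.$$

Rotate it so that $\psi(\infty)>0$. Fix $z_0\in I_0$, and apply Cauchy's formula to $\psi(z)/(z-z_0)$. The two sides of $I_1$ contribute $\int d\omega(s)/(z-s)$, where $\omega$ is a complex measure on $I_1$ of total variation at most $C$. The contribution of $\partial\Gamma$ comes from a measure of total variation $O(\eta)$.

Letting $z\to\infty$ gives $\omega(I_1)=\eta^{h_1}+O(\eta)$. Inside $\Gamma$, the two contributions sum to zero. Hence $\int d\omega(s)/(z-s)=O(\eta)$ on a fixed neighborhood of $I_0$.

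Take the real part of $\omega$. Split $I_1$ into $N=\lceil1/\eta\rceil$ equal pieces, and move the mass $\omega_i$ of each piece to a point $s_i=s(t_i)\ne0$ in it. Setting $z=-1/\lambda$, we obtain

$$\sum_i|\omega_i|\le C,\qquad\sum_i\omega_i\ge\frac{\eta^{h_1}}2,\qquad\Big|\sum_i\frac{\omega_i}{1+s_i\lambda}\Big|\le C\eta\tag{B.2}$$

for all $\lambda$ in a fixed neighborhood of $[\lambda_-,\lambda_+]$.

*Step 2: the prior.* Let $\chi=1/\log\log p$ and $\chi_i=\chi|\omega_i|^{1/2}$. For $U=(u_1,\dots,u_N)$ with $u_i\perp\iota$, set

$$v_i=\chi_i\iota+u_i,\qquad\Theta_0=I+\sum_i\operatorname{sgn}(s_i)v_iv_i',\qquad v=\sum_i\operatorname{sgn}(\omega_i)\chi_iv_i.$$

Let $\mathcal G$ be the event $\|U'U-\operatorname{diag}(|1/t_i-1|)\|\le\varepsilon_1$. On $\mathcal G$, polar decomposition shows that $\Theta_0$ is within $C(\sqrt{\varepsilon_1}+\chi)$ of a symmetric matrix with eigenvalues $1/t_i$ and $1$. Fix $\varepsilon_1$ so small that the eigenvalues of $\Theta_0^{-1}$ lie in $E_1$.

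Give $U$ the density proportional to

$$1_{\mathcal G}\,\det(\Theta_0)^{-n/2}\exp\Big(-\sum_i\frac{p_0\|u_i\|^2}{2|s_i|}\Big).\tag{B.3}$$

This prior has the required invariance. It satisfies (i) and (ii) of Lemma B.3 with $\vartheta=C\chi$ and

$$\delta=\chi^2\sum_i\omega_i\ge(\log p)^{-h_1/2-o(1)}.$$

In particular, $e^{-c_2/\vartheta^2}\le c_2\delta$ for large $p$. It remains to check (iii).

*Step 3: the sample spectrum.* Let $X_1$ be $X$ restricted to $\iota^\perp$, and let $S=X_1X_1'/p_0$. Given $U$, we can write

$$S=S_0+p_0^{-1}Z_1D_1Z_1'.$$

Here $p_0S_0$ is standard Wishart with $p_0-1-N$ degrees of freedom, $Z_1$ is an independent $n\times N$ standard Gaussian matrix, and $0\preceq D_1\preceq(\max E_1)I$.

We use three classical facts (Bai and Silverstein, 2010):

- The extreme eigenvalues of $S_0$ converge to $\lambda_\pm$.
- By the Marchenko–Pastur equation, $n^{-1}\operatorname{tr}(I+s(t)S_0)^{-1}\to t$, uniformly on $E_0$.
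- For $\lambda>\lambda_+$, the limit of $p_0^{-1}\operatorname{tr}(\lambda I-S_0)^{-1}$ is below $1/(1+\varrho^{-1/2})$.

Since $N\le\log p$, the matrix $p_0^{-1}Z_1'(\lambda I-S_0)^{-1}Z_1$ is within $o_p(1)$ of this last limit times the identity. As $\max E_1<1+\varrho^{-1/2}$, a Schur complement shows that $S\preceq\lambda I$ with probability tending to one. Also $S\succeq S_0$.

So the spectrum of $S$ lies in $[\lambda_--o_p(1),\lambda_++o_p(1)]$. Since $S-S_0$ has rank at most $N$, the second fact holds for $S$ too. Moreover, $\|X\iota\|^2\le Cn$ with probability tending to one.

*Step 4: the posterior.* The determinant in (B.3) cancels the one in the likelihood. The posterior density of $U$ is therefore proportional to

$$1_{\mathcal G}\prod_i\exp\Big(-\frac{\operatorname{sgn}(s_i)}2\|\chi_iX\iota+X_1u_i\|^2-\frac{p_0\|u_i\|^2}{2|s_i|}\Big).$$

By Step 3, $I+s_iS\succeq cI$. Without the indicator, the $u_i$ are thus independent Gaussian vectors, with means of norm at most $C\chi_i$ and covariances

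$$\frac{|s_i|}{p_0}\big(I+s_iX_1'X_1/p_0\big)^{-1}.$$

These covariances have norm $O(1/p_0)$ and trace

$$|s_i|(1-\varrho+\varrho t_i)+o_p(1)=|1/t_i-1|+o_p(1).$$

By Chebyshev's inequality, $\mathcal G$ has probability $1-o_p(1)$ under this Gaussian law. Dropping the indicator therefore changes the posterior by $o_p(1)$ in total variation.

Under the Gaussian law, $Xv_i$ has mean $\chi_i(I+s_iS)^{-1}X\iota$ and covariance $|s_i|S(I+s_iS)^{-1}$. Hence $Xv$ has covariance at most $C\chi^2I_n$, and mean

$$\chi^2\sum_i\omega_i(I+s_iS)^{-1}X\iota.$$

By (B.2), this mean has squared norm at most $C\chi^4\eta^2n=o(p/\log p)$. This verifies (iii), and Lemma B.3 completes the proof. **Q.E.D.**

**Proof of Theorem 4.1, necessity.** If the condition fails, then $p/n\ge(\log p)^\epsilon$ along a subsequence, for some $\epsilon>0$. Extra observations can be discarded, so we may increase $n$ until $\varrho_n=n/p_0\asymp(\log p)^{-\epsilon}$.

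Fix $\kappa_0\in(1,\kappa)$, an integer $N>1/\epsilon$, and distinct $t_1,\dots,t_N\in(1/\kappa_0,1)$. Put $s_i=1/t_i-1>0$, and define $\omega_i$ by

$$\sum_i\frac{\omega_i}{1+s_i\lambda}=\frac{(1-\lambda)^{N-1}}{\prod_i(1+s_i\lambda)}.$$

Then $\sum_i\omega_i=1$. Use the prior (B.3) with $\chi$ a small constant. We have $\delta=\chi^2$ and $\vartheta=C\chi$, so all conditions of Lemma B.3 other than (iii) hold as before.

The decomposition in Step 3 now gives $\|S-I\|\le C\sqrt{\varrho_n}$ with probability tending to one. Since $X_1$ has rank $o(p_0)$, the covariance traces in Step 4 converge to $s_i=1/t_i-1$. The rest of that step is unchanged. The mean of $Xv$ under the Gaussian law has squared norm at most

$$C\varrho_n^{N-1}n=Cp_0\varrho_n^N=o(p/\log p).$$

Lemma B.3 therefore applies with a constant $\delta$. Since $\bar G\ge1$, no estimator is uniformly consistent. **Q.E.D.**
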